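\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tK}{\widetilde{K}}
\renewcommand{\i}{\imath}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}

\begin{document}

\title{Sharp Smoothness Thresholds for the Fast Computation of
Fourier Integral Operators in the Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Butterfly algorithms apply the matrix $K=(e^{2\pi\i N\Psi(x,p)})$, indexed by two sets of $N^d$ points in $[0,1]^d$, in nearly linear time when the phase $\Psi$ is analytic. We ask how many derivatives of $\Psi$ are needed if the error must be small for every input, that is, at most $\eps\|K\|$ in the spectral norm. For $d\ge2$ and phases in a sufficiently large ball of the H\"older class $C^s$, $s>1$, we determine the worst-case cost up to logarithmic factors. For small fixed $\eps$ it is $N^{\max(d,\,2d+2-2s)}$. The upper bound comes from a randomized algorithm, includes all precomputation, and needs no nondegeneracy condition. The lower bound holds for all linear circuits, even with free precomputation.

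The threshold for nearly linear cost is therefore $s=d/2+1$. For deterministic algorithms that read the phase through its values, we show that the threshold is $d/2+2$, and that at $s=d/2+1$ they need as many evaluations as direct summation, up to a constant. For phases that are homogeneous in the frequency, on Cartesian grids with $d\ge3$, the randomized threshold drops to $(d+1)/2$. Our algorithm starts from the box pairs in the middle of the butterfly, or from finer ones, and corrects the result with a random sample of smaller pairs.
\end{abstract}

%----------------------------------------------------------
\section{Introduction}
\label{sec:intro}

This paper determines the cost of applying a discrete Fourier integral operator (FIO) whose phase has finitely many derivatives. Fix $d\ge2$, let $N$ be a power of 2, and write $n=N^d$ and $\e(t)=e^{2\pi\i t}$. Given nonempty sets $X,P\subset[0,1]^d$ with at most $n$ points each and a real phase $\Psi$, we wish to compute
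\begin{equation}
u(x)=\sum_{p\in P}K(x,p)f(p),\qquad K(x,p)=\e(N\Psi(x,p)),\quad x\in X.
\label{eq:fio}
\end{equation}
Cand\`es, Demanet and Ying \cite{cdy09} put FIOs in this form by passing to polar coordinates, and evaluated \eqref{eq:fio} by a butterfly algorithm. They assume that $\Psi$ is analytic, estimate errors entry by entry, and test the accuracy on white noise. Yet the geometric observation behind their method uses only second derivatives.

It is natural to ask how much smoothness a fast algorithm really needs in order to be accurate on \emph{every} input. By this we mean that it applies a matrix $\tK$ with
\begin{equation}
\|\tK-K\|\le\eps\|K\|,
\label{eq:goal}
\end{equation}
where $\|\cdot\|$ is the spectral norm. An entrywise error $\delta$ can have norm $n\delta$, while $\|K\|$ can equal $\sqrt n$. For analytic phases this hardly matters, since $\delta=\eps/\sqrt n$ costs only logarithmic factors. With $s$ derivatives, piecewise interpolation uses $N^{d(d+2)/s}$ values of the phase to reach that accuracy, which is linear in $n$ only if $s\ge d+2$. We show that half as many derivatives suffice, and that no smaller number does.

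We first fix the setting. For $s=r+\alpha>1$, with $r$ an integer and $0<\alpha\le1$, the class $C^s$ consists of the functions whose derivatives of order $r$ are $\alpha$-H\"older. In particular $C^2$ means $C^{1,1}$ here. A phase is \emph{admissible} if $\|\Psi\|_{C^s([0,1]^{2d})}\le\Lambda$. We assume throughout that
\[
N^{1-s}\le\eps\le1/2 .
\]
Implied constants depend only on $d,s,\Lambda$, and $\tO$ also hides a power of $\log N$. Arithmetic is exact. Rounding, drawing a random number, and evaluating $\Psi$ or an exponential each cost one operation. A \emph{linear circuit} is a sequence of gates, each forming a complex linear combination of two inputs or earlier results; its last $|X|$ gates are the outputs. Its wiring and coefficients may depend on the phase in any way.

Part (b) of each theorem below assumes $\Lambda\ge\Lambda_0$, $N\ge N_0$ and $\eps\le\eps_0$, for constants depending on $d$ and $s$. The hard phases depend on $N$ and $\eps$. We write $X_N=\{0,1/N,\dots,(N-1)/N\}^d$.

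\begin{theorem}
\label{thm:rand}
Let $W=N^d+(N/\eps)^{2d/s}+\eps^{-2}N^{2d+2-2s}$.
\begin{enumerate}
\item[(a)] For all $X,P$ and every admissible phase, a randomized algorithm constructs a matrix $\tK$ that obeys \eqref{eq:goal} with probability at least $1-1/N$. The construction and each application of $\tK$ take $\tO(W)$ operations.
\item[(b)] For $X=P=X_N$, there is an admissible phase for which every linear circuit obeying \eqref{eq:goal} has $\gtrsim W/\log N$ gates.
\end{enumerate}
\end{theorem}

Randomization cannot be avoided.

\begin{theorem}
\label{thm:det}
Let $\lambda=\min(N,(N/\eps)^{1/(s-d/2)})$ if $s>d/2$, and $\lambda=N$ otherwise.
\begin{enumerate}
\item[(a)] For all $X,P$ and every admissible phase, a deterministic algorithm constructs and applies a matrix obeying \eqref{eq:goal} in $\tO(N^d+\lambda^{2d})$ operations.
\item[(b)] Let $X=P=X_N$ and $f\equiv1$. Suppose that a deterministic algorithm reads the phase through point values and returns $u$ with $\|u-Kf\|_2\le\eps\|K\|\|f\|_2$ for every admissible phase. Then it makes $\gtrsim\lambda^{2d}$ evaluations on some admissible phase.
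\end{enumerate}
\end{theorem}

The phases in \cite{cdy09} have one more property, homogeneity, which is used there only to remove the singularity at the origin. When $d\ge3$, it is worth half a derivative.

\begin{theorem}
\label{thm:hom}
Let $K(x,k)=\e(\Phi(x,k))$ for $x\in X_N$ and $k\in\Omega=\Z^d\cap[-N/2,N/2)^d$. Consider the real phases $\Phi$ that are positively homogeneous of degree one in $k$ and have $C^s$ norm at most $\Lambda$ on the product of $[0,1]^d$ with each face of $[-1,1]^d$.
\begin{enumerate}
\item[(a)] Suppose that $d\ge3$ and $s>d/2$, or that $d=2$ and $s\ge2$. Then the conclusion of Theorem \ref{thm:rand}(a) holds with $W=\eps^{-2}(N^d+N^{2d+1-2s})$.
\item[(b)] For all $d\ge2$ and $s>1$, there is such a phase for which every linear circuit obeying \eqref{eq:goal} has $\gtrsim N^d+\eps^{-2}N^{2d+1-2s}/\log N$ gates.
\end{enumerate}
\end{theorem}

For small fixed $\eps$, the optimal exponents of $N$ in these models are as follows.
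\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & exponent & equal to $d$ iff\\
\hline
randomized & $\max(d,\,2d+2-2s)$ & $s\ge d/2+1$\\
deterministic & $\max\big(d,\,2d/\max(1,s-d/2)\big)$ & $s\ge d/2+2$\\
randomized, homogeneous & $\max(d,\,2d+1-2s)$ & $s\ge(d+1)/2$\\
\quad($d\ge3$, $s>d/2$) & & \\
\hline
\end{tabular}
\end{center}
For example, a general $C^{1,1}$ phase in the plane costs $\tO(N^2)$ operations with randomization, and order $N^4$ without it. No choice of trees or interpolation orders in a deterministic butterfly algorithm can close this gap.

\subsection{General strategy}

The butterfly algorithm visits pairs of boxes $(A,B)$ whose sidelengths have product $1/N$. It switches representation in the middle, where both sidelengths are $N^{-1/2}$. We leave the butterfly at that point and refine \emph{both} boxes. Let $K_\ell$ be the kernel obtained by interpolating the phase on all pairs of boxes of side $w=2^{-\ell}$. Then
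\begin{equation}
K=K_{\ell_0}+\sum_{\ell>\ell_0}\Delta_\ell,\qquad \Delta_\ell=K_\ell-K_{\ell-1}.
\label{eq:tele}
\end{equation}
Once $w\le N^{-1/2}$, each block of $K_\ell$ is a short sum of plane waves. After local Fourier transforms, a block therefore costs $\tO(1)$ operations, however many points it contains.

The entries of $\Delta_\ell$ have size $\mu=Nw^s$. One cannot simply drop $\Delta_\ell$ when $\mu$ is small, because its $w^{-2d}$ blocks may add up coherently and its norm may far exceed $\mu\|K\|$. The key observation is that, for $s>d/2$, this never happens within a single row or column of blocks. Every such \emph{strip} of $\Delta_\ell$ has norm $O(\mu\|K\|)$, whatever the phase and the point sets. These strip norms are what control the variance when $\Delta_\ell$ is replaced by a reweighted random sample of its blocks.

It thus suffices to keep a fraction $(\mu/\eps)^2$ of the blocks, about $\eps^{-2}N^2w^{2s-2d}$ of them. For $s\le d$ the largest count occurs at $w=1/N$, and it is the last term of $W$.

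\subsection{Applications}

The test problems in \cite{cdy09} model integration over ellipses in the plane and over spheres in space. Their phases are
\[
x\cdot k+\sqrt{c_1^2(x)k_1^2+c_2^2(x)k_2^2}
\qquad\text{and}\qquad x\cdot k+c(x)|k|,
\]
with $c_1,c_2,c$ bounded away from zero. With unit amplitude, Theorem \ref{thm:hom} gives the cost $\tO(\eps^{-2}N^d)$ for $d=2,3$ as soon as the axes and radii have Lipschitz gradients. It matters that no nondegeneracy is assumed. For the second phase, $\det\partial_x\partial_k\Phi=1+\nabla c\cdot k/|k|$, and this vanishes somewhere for the radii used in \cite{cdy09}.

A bound such as \eqref{eq:goal} is also what one wants when an FIO is inverted \cite{feliu,liliu}. The vectors in an iterative solver depend on the operator and are far from white noise. Our random choices are made once, and the resulting matrix is then accurate on all inputs simultaneously.

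\subsection{Related work}

The algorithm of \cite{cdy09} improved on \cite{cdy07}. Error analyses for analytic kernels were given in \cite{demanet,borm}, and polar coordinates were removed in \cite{liyangying}. Algebraic butterfly factorizations \cite{bf,kielstra,persson} start from a low-rank hypothesis in place of smoothness. The sparsity of oscillatory kernels in local Fourier bases is classical \cite{bradie}, and Cordero, Gr\"ochenig and Nicola \cite{cordero} approximate FIOs with smooth phases and rough symbols by Gabor multipliers. We are not aware of earlier work that determines the cost of \eqref{eq:goal} for phases of finite smoothness.

Several of our tools are borrowed. Sampling the terms of a telescoping sum at different rates is the multilevel Monte Carlo idea of Heinrich \cite{heinrich}. Random sparsification in the spectral norm goes back to Achlioptas and McSherry \cite{achlioptas}, and its analysis by the matrix Bernstein inequality is standard \cite{braverman,tropp}. Applied to the entries of $K$ itself, it saves nothing even for the Fourier matrix. The fact that more than $d/2$ derivatives in one variable give a bounded Schur multiplier belongs to the theory of Birman and Solomyak \cite{birman}. The lower bounds use Warren's counting method \cite{warren} and the bump functions familiar from information-based complexity \cite{novak}.

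\subsection{Contents}

Section \ref{sec:levels} constructs the kernels $K_\ell$ and proves the strip property. Section \ref{sec:sampling} analyzes the random sample. Section \ref{sec:algo} assembles the algorithm and proves the upper bounds, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:concl} lists what remains open.

%----------------------------------------------------------
\section{Multilevel Approximations}
\label{sec:levels}

We treat two cases together. The \emph{general case} is that of \eqref{eq:fio}. In the \emph{homogeneous case} of Theorem \ref{thm:hom}, the column $k=0$ is applied exactly. We split the other frequencies into $2^dd$ sets, according to the signs of their coordinates and the position of the largest one. A submatrix has norm at most $\|K\|$, so it suffices to treat each set with accuracy $\eps/(2^dd)$. This is harmless, since the upper bounds use the lower limit on $\eps$ only through $\log(1/\eps)=O(\log N)$.

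After reflecting and permuting coordinates, we have $k=(k_1,k')$ with $0\le k_i\le k_1\le N/2$. Put $p=(p_1,p')=(k_1/N,k'/k_1)$. Then $\Phi(x,k)=N\Psi(x,p)$, where
\[
\Psi(x,p)=p_1\,\phi(x,p'),\qquad \|\phi\|_{C^s([0,1]^{2d-1})}\le\Lambda .
\]

\subsection{Boxes and interpolants}

At level $\ell$, write $w=2^{-\ell}$ and $\mu=Nw^s$. Let $\ell_0$ be the first level with
\begin{equation}
Nw^2\le1\qquad\text{and}\qquad\mu\le\eps .
\label{eq:l0}
\end{equation}
The target boxes $A$ of level $\ell$ are the dyadic cubes of side $w$, with boundaries assigned so that they partition $[0,1]^d$.

In the general case, the source boxes $B$ are the same cubes. On each $A\times B$, let $\Psi_\ell$ interpolate $\Psi$ on a tensor-product Chebyshev grid with $\lceil s\rceil$ nodes per variable. In the homogeneous case, let $\phi_\ell$ be the corresponding interpolant of $\phi$ on cubes of side $w$, and set $\Psi_\ell=p_1\phi_\ell$. The source boxes are then $B=I\times B'$, where $B'$ is a dyadic cube of side $w$ and $I$ is a dyadic interval of length $\min(1,1/(Nw))$.

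In both cases, $K_\ell=\e(N\Psi_\ell)$. The \emph{local coordinates} $(y,z)\in[0,1]^{2d}$ on $A\times B$ are obtained by translating and rescaling each axis.

\begin{lemma}
\label{lem:local}
Let $(A,B)$ be a pair of level $\ell\ge\ell_0$, and let $j\in\{\ell-1,\ell\}$. In local coordinates,
\begin{equation}
\|N(\Psi_j-\Psi)\|_{C^s}\lesssim\mu
\label{eq:small}
\end{equation}
and
\begin{equation}
K_j=\e(\xi_0\cdot y+\eta_0\cdot z)\,\e(Q(y,z)).
\label{eq:wave}
\end{equation}
Here $Q$ is a polynomial of bounded degree with bounded coefficients. Each coordinate of $\xi_0$ and $\eta_0$ is an integer of size $O(1+Nh)$, where $h$ is the corresponding side of $A$ or $B$.
\end{lemma}

\begin{proof}
Rescale an interpolation cube of level $j$ to unit size. There $\Psi$, or $\phi$, differs from its Taylor polynomial of degree $\lceil s\rceil-1$ by $O(w^s)$ in $C^s$. Interpolation reproduces that polynomial and is bounded from $C^0$ to $C^s$. Hence the interpolation error is $O(w^s)$ in $C^s$. Restricting to a child cube and multiplying by $p_1$ preserve this bound, which proves \eqref{eq:small}.

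In the general case, $\Psi$ differs on $A\times B$ from its tangent plane at the center by $O(w^{\min(s,2)})$. This is $O(1/N)$ by \eqref{eq:l0}. In the homogeneous case there is an additional term $O(w|I|)$, which is also $O(1/N)$. By \eqref{eq:small}, the polynomial $N\Psi_j$ is therefore within $O(1)$ of $N$ times the tangent plane. Its degree is bounded, so the same holds coefficient by coefficient. Rounding its constant and linear coefficients to integers gives \eqref{eq:wave}.
\end{proof}

\subsection{The strip property}

For a matrix $H$ indexed by $X\times P$, let $H^{AB}$ be obtained by setting the entries outside $A\times B$ to zero. The \emph{strips} of $H$ are $H^{A\bullet}=\sum_BH^{AB}$ and $H^{\bullet B}=\sum_AH^{AB}$.

\begin{theorem}
\label{thm:strip}
Suppose that $s>d/2$. For boxes $A,B$ of level $\ell\ge\ell_0$ and $j\in\{\ell-1,\ell\}$,
\[
\|(K_j-K)^{A\bullet}\|+\|(K_j-K)^{\bullet B}\|\lesssim\mu\|K\| .
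\]
\end{theorem}

We need a classical inequality of Schur for the entrywise product $\circ$.

\begin{lemma}
\label{lem:schur}
Let $G(x,p)=\sum_\nu a_\nu(x)b_\nu(p)$, where $\sum_\nu|a_\nu(x)|^2\le a^2$ and $\sum_\nu|b_\nu(p)|^2\le b^2$ for all $x,p$. Then $\|K\circ G\|\le ab\|K\|$.
\end{lemma}

\begin{proof}
We have $|g^T(K\circ G)f|\le\|K\|\sum_\nu\|a_\nu g\|_2\|b_\nu f\|_2\le ab\|K\|\|g\|_2\|f\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strip}]
Write $(K_j-K)^{\bullet B}=K\circ G$, where
\[
G(x,p)=\big(\e(N(\Psi_j-\Psi)(x,p))-1\big)\,1_B(p).
\]
Fix $x\in X$. Since $C^s$ is an algebra and $\mu\le1$, \eqref{eq:small} shows that $G(x,\cdot)$ has $C^s$ norm $O(\mu)$ as a function of the local coordinate $z\in[0,1]^d$. Extend it to a function of period 2 with the same bound, and let $c_\nu(x)$, $\nu\in\Z^d$, be its Fourier coefficients.

Choose $s'\in(d/2,s)$. The embedding of $C^s$ in the Sobolev space $H^{s'}$ gives
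\[
\sum_\nu(1+|\nu|)^{2s'}|c_\nu(x)|^2\lesssim\mu^2,
\qquad\text{while}\qquad
\sum_\nu(1+|\nu|)^{-2s'}<\infty .
\]
Now apply Lemma \ref{lem:schur} with
\[
a_\nu(x)=(1+|\nu|)^{s'}c_\nu(x),\qquad
b_\nu(p)=(1+|\nu|)^{-s'}\e(\nu\cdot z/2)\,1_B(p).
\]
The strip $(K_j-K)^{A\bullet}$ is treated in the same way, by fixing $p$ and expanding in $y$.
\end{proof}

\subsection{Any list of blocks can be applied rapidly}

A box is \emph{occupied} if it contains a point of $X$, respectively $P$.

\begin{theorem}
\label{thm:apply}
Let $\ell_0\le\ell\lesssim\log N$ and $j\in\{\ell-1,\ell\}$, and fix $\gamma>0$. Take $M\le N^{O(1)}$ pairs $(A_i,B_i)$ of occupied boxes of level $\ell$, with weights $|t_i|\le4n^2$. Then a matrix within $N^{-\gamma}$ in norm of $\sum_it_iK_j^{A_iB_i}$ can be constructed and applied deterministically in $\tO(n+M)$ operations.
\end{theorem}

The proof uses the nonuniform fast Fourier transform \cite{anderson,dutt}.

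\begin{lemma}
\label{lem:nufft}
Let $z$ range over $m$ points of $\R^d$, and $\eta$ over an axis-parallel box of $m'$ points of $\Z^d$. The matrix $(\e(\eta\cdot z))$ and its transpose can be applied with entrywise error $\delta\le1/2$ in $O((m+m')\log^{O(1)}(m'/\delta))$ operations, precomputation included.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:apply}]
All sizes and weights are polynomial in $N$. It therefore suffices to perform each step with an entrywise error that is a large negative power of $N$.

Fix a cutoff $\chi$ that equals 1 on $[0,1]^{2d}$, is supported in $(-1/2,3/2)^{2d}$, and obeys $|\partial^\alpha\chi|\le C^{|\alpha|+1}(\alpha!)^2$. For $Q$ as in \eqref{eq:wave}, the function $\chi\,\e(Q)$ obeys bounds of the same form. Its Fourier coefficients for the period 2 are thus $O(\exp(-c|\nu|^{1/2}))$, and trigonometric interpolation with $O(\log^2N)$ nodes per variable is accurate enough. So for each listed pair we obtain, in $\tO(1)$ operations, an expansion with $\tO(1)$ terms,
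\[
K_j\approx\sum_{\xi,\eta\in\Z^d}c^{AB}_{\xi\eta}\,\e(\xi\cdot y/2)\,\e(\eta\cdot z/2)\qquad\text{on }A\times B .
\]
Along a side of length $h$, the frequencies have size $O(Nh+\log^2N)$.

The sum is applied in three stages. First compute
\begin{equation}
\hat f_B(\eta)=\sum_{p\in B\cap P}\e(\eta\cdot z/2)f(p)
\label{eq:fhat}
\end{equation}
for all $B$ and $\eta$ that occur. Next, for each $i,\xi,\eta$, add $t_ic^{A_iB_i}_{\xi\eta}\hat f_{B_i}(\eta)$ to a coefficient $\hat u_{A_i}(\xi)$. Finally, evaluate $\sum_\xi\hat u_A(\xi)\e(\xi\cdot y/2)$ at the targets in each $A$.

The middle stage costs $\tO(M)$. In the other two, Lemma \ref{lem:nufft} handles a box with $m$ points and sides $h_1,\dots,h_d$ in $\tO(m+\prod_i(1+Nh_i))$ operations. If $w\ge1/N$, all sides are at least $1/N$, and these costs add up to $\tO(n)$ by volume. If $w<1/N$ and the boxes are cubes, they add up to $\tO(n)$ because at most $n$ boxes are occupied.

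It remains to compute \eqref{eq:fhat} in the homogeneous case when $w<1/N$, so that $B=[0,1]\times B'$. The last $d-1$ coordinates of $\eta$ take only $\tO(1)$ values. For each of them, we absorb the corresponding exponential into $f$. We must then evaluate a trigonometric polynomial $\sum_kf(k)\e(k\cdot v)$ at the required points $v=(\eta_1/(2N),0,\dots,0)$. If $\theta_B$ is the lower corner of $B'$, its frequencies lie in the tube
\[
T_B=\{k\in\R^d:\ |k_1|\le N/2,\ |k'-k_1\theta_B|_\infty\le Nw/2\}.
\]
Let $|\cdot|_B$ be the norm with unit ball $T_B$. Lattice reduction \cite{lll} finds in $\tO(1)$ operations a basis $b_1,\dots,b_d$ of $\Z^d$ such that $|\sum m_ib_i|_B\gtrsim\max_i|m_i||b_i|_B$ for all $m$. In this basis, the frequencies lie in a box $|m_i|\le C/|b_i|_B$. Up to a constant, that box has no more integer points than the box $|m_i|\le1/(d|b_i|_B)$, which is contained in $T_B$. By Lemma \ref{lem:nufft} in this basis, the total cost is
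\[
\tO\Big(M+\sum_{B\text{ occupied}}\#(T_B\cap\Z^d)\Big).
\]
The only integer point of $T_B$ with $k_1=0$ is the origin, which contributes at most $n$ to the sum. For each $k_1\ne0$, there are $O(|k_1|^{d-1})$ possible values of $k'$, and each such $k$ belongs to $O((N/|k_1|)^{d-1})$ tubes. Hence the sum is $O(n)$.
\end{proof}

%----------------------------------------------------------
\section{Sampling Pairs of Boxes}
\label{sec:sampling}

Fix a level $\ell$. Let $m_X$ and $m_P$ be the numbers of occupied target and source boxes, and put $n_A=|A\cap X|$ and $n_B=|B\cap P|$. Define
\begin{equation}
V_\ell=
\begin{cases}
\mu^2m_Xm_P,& s>d/2,\\
\mu^2(m_X+m_P)\,n,& s\le d/2.
\end{cases}
\label{eq:V}
\end{equation}
In both cases, $V_\ell\ge\mu^2m_Xm_P$.

To draw $A$, toss a fair coin and take either a uniformly random occupied box or the box of a uniformly random target. Draw $B$ independently by the same rule. The pair $(A,B)$ then has probability
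\begin{equation}
q_{AB}=\frac14\Big(\frac1{m_X}+\frac{n_A}{|X|}\Big)\Big(\frac1{m_P}+\frac{n_B}{|P|}\Big).
\label{eq:q}
\end{equation}
This distribution does not depend on the phase.

\begin{theorem}
\label{thm:sample}
Let $\ell>\ell_0$ and $\delta>0$. Let $\widehat\Delta_\ell$ be the average of $M$ independent copies of $\Delta_\ell^{AB}/q_{AB}$. For some constant $c>0$,
\[
\Pr\big(\|\widehat\Delta_\ell-\Delta_\ell\|\ge\delta\|K\|\big)
\le2n\exp\Big(-\frac{cM}{n+V_\ell/\delta^2}\Big).
\]
\end{theorem}

We use the matrix Bernstein inequality in the form of \cite[Corollary 6.2.1]{tropp}.

\begin{lemma}
\label{lem:bern}
Let $Y$ be a random matrix with at most $n$ rows and $n$ columns. Suppose that $\|Y\|\le L$ and $\|\E Y^*Y\|,\|\E YY^*\|\le v$. The average $\bar Y$ of $M$ independent copies obeys
\[
\Pr(\|\bar Y-\E Y\|\ge t)\le2n\exp\Big(-\frac{Mt^2/2}{v+2Lt/3}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
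Write $\Delta=\Delta_\ell$ and $Y=\Delta^{AB}/q_{AB}$, so that $\E Y=\Delta$. The entries of $K$ have modulus one, so $\|K\|^2\ge|X|$ and $|X||P|\le n\|K\|^2$.

By \eqref{eq:small}, $\|\Delta^{AB}\|\lesssim\mu\sqrt{n_An_B}$. The inequality of arithmetic and geometric means gives $q_{AB}^2\ge n_An_B/(m_Xm_P|X||P|)$. Therefore
\[
\|Y\|\lesssim\mu\sqrt{m_Xm_P|X||P|}\le\sqrt{nV_\ell}\,\|K\| .
\]
The matrix $\E Y^*Y$ is block diagonal, with one block for each source box:
\[
S_B=\sum_A(\Delta^{AB})^*\Delta^{AB}/q_{AB}.
\]
If $s>d/2$, we use $q_{AB}\ge1/(4m_Xm_P)$. Since $\sum_A(\Delta^{AB})^*\Delta^{AB}=(\Delta^{\bullet B})^*\Delta^{\bullet B}$, Theorem \ref{thm:strip} gives
\[
\|S_B\|\le4m_Xm_P\|\Delta^{\bullet B}\|^2\lesssim V_\ell\|K\|^2 .
\]
If $s\le d/2$, we use $q_{AB}\ge n_B/(4m_X|P|)$ and obtain
\[
\|S_B\|\lesssim\sum_A\mu^2n_An_B\,\frac{m_X|P|}{n_B}=\mu^2m_X|X||P|\le V_\ell\|K\|^2 .
\]
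The matrix $\E YY^*$ is bounded symmetrically. Apply Lemma \ref{lem:bern} with $t=\delta\|K\|$, and note that $\sqrt{nV_\ell}/\delta\le n+V_\ell/\delta^2$.
\end{proof}

%----------------------------------------------------------
\section{Algorithm Description}
\label{sec:algo}

The algorithm replaces each correction in \eqref{eq:tele} by its sample. It needs to know $s$ and $\Lambda$, but not $\|K\|$. Below, $C$ is a sufficiently large constant.

\begin{enumerate}
\item \emph{Preliminaries.} Define $\ell_0$ by \eqref{eq:l0}. Let $\ell_1\ge\ell_0$ be the first level with $Cn\mu\le\eps$; then $\ell_1=O(\log N)$. Sort the points into their boxes at each level from $\ell_0$ to $\ell_1$.

\item \emph{Coarse level.} List all pairs of occupied boxes of level $\ell_0$, each with weight 1.

\item \emph{Sampling.} For $\ell_0<\ell\le\ell_1$, draw
\[
M_\ell=\lceil C(n+V_\ell/\eps^2)\log^3N\rceil
\]
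independent pairs from \eqref{eq:q}. Give each the weight $1/(M_\ell q_{AB})$, which is at most $4n^2$.

\item \emph{Local expansions.} Compute the interpolants of the phase on the listed pairs, and from them the plane wave expansions of Theorem \ref{thm:apply}. This is the only step that evaluates the phase.

\item \emph{Application.} Use Theorem \ref{thm:apply}, once at level $\ell_0$ and twice at each finer level, to apply a matrix $\tK$ within $\eps/4$ in norm of
\[
K_{\ell_0}+\sum_{\ell_0<\ell\le\ell_1}\widehat\Delta_\ell .
\]
\end{enumerate}

We first check the accuracy. By \eqref{eq:small} and the choice of $\ell_1$, we have $\|K-K_{\ell_1}\|\le\eps/4$. Apply Theorem \ref{thm:sample} with $\delta=\eps/(2\ell_1)$ and take a union bound over the levels. With probability at least $1-1/N$, the sampling errors add up to at most $\eps\|K\|/2$. Since $\|K\|\ge1$, this proves \eqref{eq:goal}.

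Next we count operations. By the minimality of $\ell_0$, that level has either $Nw^2>1/4$ or $\mu>2^{-s}\eps$. In the first case it has $O(n)$ pairs. In the second it has $m_Xm_P\lesssim V_{\ell_0}/\eps^2$ pairs. By Theorem \ref{thm:apply}, the whole algorithm costs
\begin{equation}
\tO\Big(n+\eps^{-2}\max_{\ell_0\le\ell\le\ell_1}V_\ell\Big).
\label{eq:cost}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rand}(a)]
In the general case, $m_X,m_P\le\min(N,1/w)^d$. Hence
\[
V_\ell\le
\begin{cases}
N^2w^{2s}\min(N,1/w)^{2d},& s>d/2,\\
2N^{2+d}w^{2s}\min(N,1/w)^{d},& s\le d/2.
\end{cases}
\]
If $s\le d$, the relevant expression is largest at $w=1/N$, so $V_\ell\le2N^{2d+2-2s}$. If $s>d$, we use $w\le(\eps/N)^{1/s}$ to get $V_\ell\le N^2w^{2s-2d}\le\eps^2(N/\eps)^{2d/s}$. Insert these bounds in \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}(a)]
If $\lambda=N$, sum directly. Otherwise $s>d/2$. For $\ell\ge\ell_0$, the strips $(K-K_\ell)^{\bullet B}$ use disjoint columns, so Theorem \ref{thm:strip} gives
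\[
\|K-K_\ell\|^2\le\sum_B\|(K-K_\ell)^{\bullet B}\|^2\lesssim N^2w^{2s-d}\|K\|^2 .
\]
Take the first level $\ell\ge\ell_0$ with $CNw^{s-d/2}\le\eps$. It has $w^{-2d}\lesssim N^d+\lambda^{2d}$ pairs. Apply all the occupied ones by Theorem \ref{thm:apply}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hom}(a)]
Here $s>d/2$. For $w<1/N$ we have $m_X\le n$ and $m_P\le w^{1-d}$, so
\[
V_\ell\le N^{2+d}w^{2s+1-d}\le N^{2d+1-2s}.
\]
For $1/N\le w\le N^{-1/2}$ we have $m_X\le w^{-d}$ and $m_P\le Nw^{2-d}$, so
\begin{equation}
V_\ell\le N^3w^{2s+2-2d}\le\max\big(N^{2d+1-2s},\,N^{d+2-s}\big).
\label{eq:Vhom}
\end{equation}
If $s\ge2$, then $N^{d+2-s}\le N^d$. If $s<2$ and $d\ge3$, then $s\le d-1$, so $N^{d+2-s}\le N^{2d+1-2s}$. The claim follows from \eqref{eq:cost}.
\end{proof}

%----------------------------------------------------------
\section{Lower Bounds}
\label{sec:lower}

All our hard phases consist of a bilinear function and many small bumps. In each dimension, fix a smooth function $0\le\beta\le1$ that equals 1 for $|x|_\infty\le1/4$ and is supported in $|x|_\infty<1/2$. Let $\rho\in[1/N,1]$ be a power of 2. For coefficients $\sigma(x_0,p_0)\in\{0,\pm1\}$, set
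\[
b_{\rho,\sigma}(x,p)=\sum_{x_0,p_0\in\rho\Z^d\cap[0,1)^d}\sigma(x_0,p_0)\,
\beta\Big(\frac{x-x_0}\rho\Big)\beta\Big(\frac{p-p_0}\rho\Big).
\]
The $\rho^{-2d}$ bumps have disjoint supports, so $\|\rho^sb_{\rho,\sigma}\|_{C^s}\lesssim1$. Each bump equals 1 on at least $(N\rho/4)^{2d}$ points of $X_N\times X_N$. Constants in this section depend only on $d$ and $s$, and $\Lambda_0$ is chosen so that all the phases below are allowed.

\subsection{Linear circuits}

We need two lemmas. The first says that small circuits cannot approximate a large separated family.

\begin{lemma}
\label{lem:count}
Let $K_\sigma$, $\sigma\in\{\pm1\}^J$, be $n\times n$ matrices, and let $J_0\subset J$ with $|J_0|\le n^2$. Suppose that
\begin{enumerate}
\item[(i)] $\|K_\sigma\|\le2\sqrt n$ for at least half of all $\sigma$;
\item[(ii)] $\|K_\sigma-K_{\sigma'}\|>6\eps\sqrt n$ whenever $\sigma$ and $\sigma'$ differ on at least a quarter of $J_0$.
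\end{enumerate}
Then for some $K_\sigma$, every linear circuit obeying \eqref{eq:goal} has $\gtrsim|J_0|/\log N$ gates.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, at most a fraction $\exp(-|J_0|/8)$ of all sign vectors differ from a given one on less than a quarter of $J_0$. We can thus choose greedily at least $\frac12\exp(|J_0|/8)$ matrices that obey the bound in (i) and are pairwise separated as in (ii).

Suppose that each has a circuit with $m$ gates obeying \eqref{eq:goal}. We may assume $m\le n^2$. The computed matrices have entries of modulus at most $3\sqrt n$ and are more than $2\eps\sqrt n$ apart in norm. Any two therefore differ by more than $\eps/\sqrt n$ in the real or imaginary part of some entry. Consequently they give different sign vectors to the $N^{O(1)}$ quantities
\[
(\text{real or imaginary part of an entry})-j\eps/\sqrt n,\qquad j\in\Z,\quad |j|\le3n/\eps .
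\]
There are at most $(m+n)^{2m}$ wirings. For each wiring, these quantities are real polynomials of degree at most $m$ in the $4m$ real parameters of the gates. Now $q$ polynomials of degree at most $D$ in $k$ variables, $q\ge k\ge2$, take at most $(50Dq/k)^k$ sign vectors \cite[Theorem 6.2.1]{matousek}. Hence $\frac12\exp(|J_0|/8)\le N^{O(m)}$.
\end{proof}

\begin{lemma}
\label{lem:chernoff}
Suppose that the rows of a random $n\times n$ matrix $H$ split into independent submatrices $H_i$ with $\|H_i\|^2\le n$. With probability at least $1/2$,
\[
\|H\|^2\le4\|\E H^*H\|+2n\log n .
\]
\end{lemma}

\begin{proof}
The matrix Chernoff inequality \cite[Theorem 5.1.1]{tropp}, applied to $H^*H=\sum H_i^*H_i$, gives $\E\|H\|^2\le(e-1)\|\E H^*H\|+n\log n$. Now use Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:rand}(b) and \ref{thm:hom}(b)]
Every circuit has $n$ output gates, which accounts for the terms $N^d$. In the general case, index the columns by $k=Np$. In both cases, let $F(x,k)=\e(x\cdot k)$, so that $F^*F=nI$.

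\medskip\noindent\emph{The terms containing $\eps^{-2}$.}
We choose signs $\omega(x_0,\theta)$ for $x_0\in X_N$ and $\theta$ in an index set $\Theta$. In the general case, take $\Theta=X_N$ and
\[
\Psi(x,p)=x\cdot p+N^{-s}b_{1/N,\omega}(x,p).
\]
In the homogeneous case, take $\Theta=\{4j/N:0\le j<N/8\}^{d-1}$. Put $\Phi=x\cdot k$ for $k_1\le0$, and for $k_1>0$ put
\[
\Phi(x,k)=x\cdot k+k_1N^{-s}\sum_{x_0,\theta}\omega(x_0,\theta)\,\beta(N(x-x_0))\,\beta(N(k'/k_1-\theta)).
\]

The two families have the same structure. Each $\theta$ affects its own set of columns, which we call a \emph{bundle}, and on that bundle
\[
K(x,k)=F(x,k)\exp(\i\tau_k\,\omega(x,\theta)),\qquad0\le\tau_k\le2\tau .
\]
Here $\tau=2\pi N^{1-s}$ in the general case and $\tau=\frac\pi2N^{1-s}$ in the homogeneous case. Each bundle contains a marked column $k_\theta$ with $\tau_{k_\theta}=\tau$, namely $N\theta$ or $\frac N4(1,\theta)$. Outside the bundles $K=F$, and we put $\tau_k=0$. We must prove a lower bound of order $n|\Theta|\tau^2/(\eps^2\log N)$.

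Let $t\ge1$ be the power of 2 with $10^4\eps^2\le t\tau^2<2\cdot10^4\eps^2$; it exists because $\eps\ge N^{1-s}$. If $t>|\Theta|$, the required bound is $O(n)$ and there is nothing to prove. Otherwise, split $\Theta$ into groups $g$ of size $t$, and let $J$ be the set of the $n|\Theta|/t$ pairs $(x,g)$. For $\sigma\in\{\pm1\}^J$, let $K_\sigma$ be the matrix with
\[
\omega(x,\theta)=\sigma(x,g)\,\sgn\Re F(x,k_\theta),\qquad\theta\in g,
\]
where $\sgn0=1$. The second factor makes the $t$ perturbations in a group add up coherently.

To check condition (i) of Lemma \ref{lem:count}, write
\[
K_\sigma=F\diag(\cos\tau_k)+\i H\diag(\sin\tau_k),
\]
where $H(x,k)=F(x,k)\omega(x,\theta)$ on the bundle of $\theta$, and $H=0$ outside the bundles. For uniformly random $\sigma$, the rows of $H$ are independent and $\E H^*H$ is block diagonal, with one block per group. The part of $H$ in one bundle is a diagonal sign matrix times some columns of $F$, so its norm is $\sqrt n$. A group has $t$ bundles, so $\|\E H^*H\|\le tn$. By Lemma \ref{lem:chernoff}, at least half of all $\sigma$ obey
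\[
\|K_\sigma\|\le\sqrt n\,\big(1+2\tau\sqrt{4t+2\log n}\big).
\]
This is at most $2\sqrt n$ for $\eps\le\eps_0$ and $N\ge N_0$, because $s>1$.

To check (ii), put $S(x,g)=\sum_{\theta\in g}|\Re F(x,k_\theta)|\in[0,t]$. For every $k$, the mean of $(\Re F(x,k))^2$ over $X_N$ is $1/2$ or $1$, so $S$ has mean at least $t/2$. Hence $J_0=\{S\ge t/4\}$ contains at least a third of $J$.

Let $\Pi$ have one column for each group, equal to $t^{-1/2}$ times the indicator of its marked columns. These $|J|/n$ columns are orthonormal. If $\sigma$ and $\sigma'$ differ at $(x,g)\in J_0$, the corresponding entry of $(K_\sigma-K_{\sigma'})\Pi$ has modulus at least $2t^{-1/2}S(x,g)\sin\tau\ge\tau\sqrt t/4$. If they differ on a quarter of $J_0$, then
\[
\|K_\sigma-K_{\sigma'}\|^2
\ge\frac n{|J|}\,\|(K_\sigma-K_{\sigma'})\Pi\|_{\mathrm{Frob}}^2
\ge\frac{nt\tau^2}{192}>36\eps^2n .
\]
Lemma \ref{lem:count} gives the lower bound $\gtrsim n|\Theta|/(t\log N)$, as required. This completes the proof of Theorem \ref{thm:hom}(b).

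\medskip\noindent\emph{The term $(N/\eps)^{2d/s}$.}
This term equals $N^{2d}(N^{1-s}/\eps)^{2d/s}$. For $s\le d$ it is at most the term just treated, and for $\eps\ge N^{1-s/2}$ it is at most $n$. We may therefore assume $s>d\ge2$ and $\eps<N^{1-s/2}$.

Let $C_1$ be a large constant, and let $\rho$ be the least power of 2 with $\tau:=2\pi N\rho^s\ge C_1\eps$. For large $N$ we have $\rho\in[1/N,1]$, and $\tau$ is bounded by a negative power of $N$. Let $J=J_0$ index the $\rho^{-2d}$ bumps, and let $K_\sigma$ have the phase $x\cdot p+\rho^sb_{\rho,\sigma}$.

Let $H$ equal $\sigma(x_0,p_0)F$ on the open cube of side $\rho$ centered at $(x_0,p_0)$, and zero elsewhere. The function $|b_{\rho,\sigma}|$ is the product of a function of $x$ and a function of $p$, both with values in $[0,1]$. Expanding $\exp(\i\tau b_{\rho,\sigma})$ in its power series therefore gives
\[
\|K_\sigma\|\le\sqrt n\cosh\tau+\|H\|\sinh\tau .
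\]
Group the rows of $H$ according to $x_0$. These submatrices are independent and have norm at most $\sqrt n$. The matrix $\E H^*H$ is block diagonal according to $p_0$, and its norm is at most $n$. Lemma \ref{lem:chernoff} now gives (i) for large $N$.

If $\sigma$ and $\sigma'$ differ on a quarter of the bumps, then $\gtrsim n^2$ entries of $K_\sigma-K_{\sigma'}$ have modulus $2\sin\tau$. Comparing with the Frobenius norm gives $\|K_\sigma-K_{\sigma'}\|\gtrsim\tau\sqrt n$, which is (ii) when $C_1$ is large. Since $|J|\gtrsim(N/\eps)^{2d/s}$, Lemma \ref{lem:count} completes the proof.
\end{proof}

\subsection{Deterministic algorithms}

\begin{proof}[Proof of Theorem \ref{thm:det}(b)]
Let $C_2$ be a large constant, and assume $C_2\eps\le1$. Let $\rho$ be the least power of 2 in $[1/N,1]$ with $C_2\eps\le N\rho^{s-d/2}$. Then $1/\rho\gtrsim\lambda$. Consider the phase
\[
\Psi_0(x,p)=\frac{x\cdot p}{8dN\rho}.
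\]
Its matrix $K_0$ is the $d$-fold tensor power of $(\e(ajj'))_{0\le j,j'<N}$, where $a=1/(8dN^2\rho)$. The nodes $aj$ lie in $[0,1/(8d)]$. They split into at most $2/(Na)$ classes, each $1/N$-separated modulo 1. By the large sieve inequality \cite{montgomery}, the rows in one class form a matrix of squared norm at most $2N$. Thus
\[
\|K_0\|\le(4/a)^{d/2}\lesssim n\rho^{d/2}.
\]

Suppose that the algorithm makes fewer than $\rho^{-2d}/2$ evaluations on $\Psi_0$. Then at least half of the bumps of width $\rho$ vanish at every evaluation point. Set $\sigma=\pm1$ on these bumps, with signs to be chosen, and $\sigma=0$ on the others. Define
\[
\Psi_\pm=\Psi_0\pm\frac{\tau}{2\pi N}\,b_{\rho,\sigma},\qquad\tau=C_2\eps\rho^{d/2}\le1 .
\]
Both phases are admissible because $\tau\le N\rho^s$, and the algorithm returns the same vector for both. Their matrices obey $\|K_\pm\|\le\|K_0\|+n\tau\lesssim n\rho^{d/2}$. The assumed accuracy therefore implies
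\begin{equation}
\|(K_+-K_-)f\|_2\lesssim\eps\,n\rho^{d/2}\|f\|_2,
\label{eq:fool}
\end{equation}
with a constant independent of $C_2$.

On the other hand, the sum of all entries of $K_+-K_-$ is $2\i\sum\sigma(x_0,p_0)\zeta(x_0,p_0)$, where
\[
\zeta(x_0,p_0)=\sum_{x,p\in X_N}K_0(x,p)\,
\sin\Big(\tau\,\beta\Big(\frac{x-x_0}\rho\Big)\beta\Big(\frac{p-p_0}\rho\Big)\Big).
\]
On the support of a bump, the argument of $K_0$ stays within $\pi/4$ of its value at the center, and the sines are nonnegative. Hence $|\zeta(x_0,p_0)|\gtrsim\tau(N\rho)^{2d}$.

Choose the signs to agree either with the real parts or with the imaginary parts of the $\zeta(x_0,p_0)$, whichever have the larger sum of absolute values. Then the sum of all entries has modulus $\gtrsim\tau n^2$. Since $f\equiv1$,
\[
\|(K_+-K_-)f\|_2\gtrsim\tau n\|f\|_2=C_2\,\eps\,n\rho^{d/2}\|f\|_2 .
\]
This contradicts \eqref{eq:fool} when $C_2$ is large.
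\end{proof}

%----------------------------------------------------------
\section{Conclusions and Discussions}
\label{sec:concl}

For general $C^s$ phases and unit amplitude, we have found the worst-case cost of relative spectral accuracy up to logarithms, as a function of both $N$ and $\eps$. Nearly linear cost requires $d/2+1$ derivatives with randomization, and one more without it. The gain comes from the strip property, which lets a random sample of small box pairs stand in for all of them.

For homogeneous phases, the threshold is $(d+1)/2$ when $d\ge3$. We have not determined it in the plane. For $d=2$, $1<s<2$ and small fixed $\eps$, the first inequality in \eqref{eq:Vhom} and the bound $w\le N^{-1/s}$ give the cost $\tO(N^{1+2/s})$, whereas Theorem \ref{thm:hom}(b) gives only the exponent $\max(2,5-2s)$. The planar homogeneous threshold thus lies between $3/2$ and $2$.

Above $s=d/2+1$, our deterministic lower bound uses phases whose mixed Hessian tends to zero as $N$ grows. A uniform nondegeneracy condition may well lower the deterministic threshold.

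Finally, the algorithm has not been implemented, and we have not tried to reduce its logarithmic factors. The sampling rule does not depend on how the coarse level is computed. It would be interesting to test it as a correction step for existing butterfly codes.

{\small
\begin{thebibliography}{99}

\bibitem{achlioptas}
D.~Achlioptas and F.~McSherry.
Fast computation of low-rank matrix approximations.
\emph{J. ACM}, 54, 2007.

\bibitem{anderson}
C.~Anderson and M.~D. Dahleh.
Rapid computation of the discrete Fourier transform.
\emph{SIAM J. Sci. Comput.}, 17, 1996.

\bibitem{birman}
M.~Sh. Birman and M.~Solomyak.
Double operator integrals in a Hilbert space.
\emph{Integral Equations Operator Theory}, 47, 2003.

\bibitem{borm}
S.~B\"orm, C.~B\"orst, and J.~M. Melenk.
An analysis of a butterfly algorithm.
arXiv:1703.01941, 2017.

\bibitem{bradie}
B.~Bradie, R.~Coifman, and A.~Grossmann.
Fast numerical computations of oscillatory integrals related to acoustic scattering, I.
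\emph{Appl. Comput. Harmon. Anal.}, 1, 1993.

\bibitem{braverman}
V.~Braverman, R.~Krauthgamer, A.~Krishnan, and S.~Sapir.
Near-optimal entrywise sampling of numerically sparse matrices.
arXiv:2011.01777, 2020.

\bibitem{cdy07}
E.~J. Cand\`es, L.~Demanet, and L.~Ying.
Fast computation of Fourier integral operators.
arXiv:math/0610051, 2006.

\bibitem{cdy09}
E.~J. Cand\`es, L.~Demanet, and L.~Ying.
A fast butterfly algorithm for the computation of Fourier integral operators.
arXiv:0809.0719, 2008.

\bibitem{cordero}
E.~Cordero, K.~Gr\"ochenig, and F.~Nicola.
Approximation of Fourier integral operators by Gabor multipliers.
arXiv:1107.2050, 2011.

\bibitem{demanet}
L.~Demanet, M.~Ferrara, N.~Maxwell, J.~Poulson, and L.~Ying.
A butterfly algorithm for synthetic aperture radar imaging.
\emph{SIAM J. Imaging Sci.}, 5, 2012.

\bibitem{dutt}
A.~Dutt and V.~Rokhlin.
Fast Fourier transforms for nonequispaced data.
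\emph{SIAM J. Sci. Comput.}, 14, 1993.

\bibitem{feliu}
J.~Feliu-Fab\`a and L.~Ying.
Approximate inversion of discrete Fourier integral operators.
arXiv:2105.02995, 2021.

\bibitem{heinrich}
S.~Heinrich.
Monte Carlo complexity of global solution of integral equations.
\emph{J. Complexity}, 14, 1998.

\bibitem{kielstra}
P.~M. Kielstra, T.~Shi, H.~Luo, J.~Qian, and Y.~Liu.
A linear-complexity tensor butterfly algorithm for compressing high-dimensional oscillatory integral operators.
arXiv:2411.03029, 2024.

\bibitem{lll}
A.~K. Lenstra, H.~W. Lenstra, Jr., and L.~Lov\'asz.
Factoring polynomials with rational coefficients.
\emph{Math. Ann.}, 261, 1982.

\bibitem{liliu}
Y.~Li and J.~Liu.
Approximate inversion of discrete Fourier integral operators via hierarchically semiseparable matrices.
arXiv:2609.11520, 2026.

\bibitem{bf}
Y.~Li, H.~Yang, E.~Martin, K.~Ho, and L.~Ying.
Butterfly factorization.
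arXiv:1502.01379, 2015.

\bibitem{liyangying}
Y.~Li, H.~Yang, and L.~Ying.
A multiscale butterfly algorithm for multidimensional Fourier integral operators.
arXiv:1411.7418, 2014.

\bibitem{matousek}
J.~Matou\v{s}ek.
\emph{Lectures on Discrete Geometry}.
Springer, 2002.

\bibitem{montgomery}
H.~L. Montgomery.
The analytic principle of the large sieve.
\emph{Bull. Amer. Math. Soc.}, 84, 1978.

\bibitem{novak}
E.~Novak.
\emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}.
Lecture Notes in Mathematics 1349. Springer, 1988.

\bibitem{persson}
D.~Persson, P.~G. Beckman, T.~Chen, D.~Halikias, and C.~Musco.
A recursive butterfly factorization with optimality guarantees.
arXiv:2607.29361, 2026.

\bibitem{tropp}
J.~A. Tropp.
An introduction to matrix concentration inequalities.
\emph{Found. Trends Mach. Learn.}, 8, 2015.

\bibitem{warren}
H.~E. Warren.
Lower bounds for approximation by nonlinear manifolds.
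\emph{Trans. Amer. Math. Soc.}, 133, 1968.

\end{thebibliography}
}
\end{document}
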